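\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eL}{\epsilon_{\mathcal{L}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Layered Deep Counterfactual Regret Minimization:\\ Optimal Dependence on the Loss with $\log\log T$ Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Deep Counterfactual Regret Minimization (Deep CFR)} solves large imperfect-information games by fitting a neural network to sampled regrets. Its convergence theorem states that, with unlimited memory, excess squared loss $\epsilon$ leads to limiting average regret $O(\sqrt\epsilon)$. We show that this fails even in rock-paper-scissors, and that the correct order is $\epsilon^{1/4}$. This paper introduces \emph{Layered Deep CFR}, which keeps $k$ networks on windows of decreasing length and retrains one of them per iteration. Its average regret is $O(T^{-1/2}+\epsilon^{1/2-2^{-k-1}})$. For every $k$, no other choice of nested windows or of decision rule improves the dependence on $\epsilon$. With $\lceil\log_2\log_2T\rceil$ networks the bound is the optimal $O(T^{-1/2}+\sqrt\epsilon)$. The guarantee allows linear weighting and memories whose size scales with the network. In limit poker it replaces the number of infosets by the number of betting sequences. We also bound the regret of the original algorithm with a reservoir of any size.
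\end{abstract}

\section{Introduction}

Imperfect-information games describe decisions made by players who know different things. When there are two players with opposite interests, the usual goal is a strategy that no opponent can exploit by much. \emph{Counterfactual Regret Minimization (CFR)} \citep{zinkevich} finds one by accumulating regrets in a table with an entry for every decision.

Deep CFR \citep{brown} replaces that table with a neural network. Its main theorem relates the quality of the strategy to the quality of the fit. If every network has excess mean squared error at most $\epsilon$, the theorem bounds the limiting average regret by a multiple of $\sqrt\epsilon$. The bound grows linearly with the number of infosets. It assumes that the memory never fills, and it does not cover the linear weighting used in practice.

There is a more basic difficulty, which is that Deep CFR does not have the stated dependence on $\epsilon$. Each retraining can introduce a new error in the estimate of the whole history, and the effects of these errors build up. We give a self-play run in which regret and exploitability stay at order $\epsilon^{1/4}$. This is also the order given by the sharpest published analysis of regret matching with estimated regrets that we know of \citep{dorazio}.

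This paper shows how to reach $\sqrt\epsilon$, and how many networks it takes. \emph{Layered Deep CFR} splits the past into $k$ consecutive windows with one network each. Long, old windows are refitted rarely. Short, recent windows are refitted often and are given slightly too much weight. We prove that $k=1,2,3,\dots$ networks give error floors $\epsilon^{1/4},\epsilon^{3/8},\epsilon^{7/16},\dots$, and we prove a matching lower bound for each $k$. With $\lceil\log_2\log_2T\rceil$ networks, which is at most four for $T\le65{,}536$, the floor is $\sqrt\epsilon$ with no logarithmic loss. The upper bounds assume nothing about the errors except their size. They hold with bounded memory and with linear weighting.

\section{Notation and Background}

We consider finite two-player zero-sum extensive-form games with perfect recall and payoff range $\Delta$. Player $p$ acts at the information sets (infosets) in $\I_p$. The actions at $I$ are $A(I)$, and $|A|=\max_I|A(I)|$. We abbreviate
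\[G=\Delta\sqrt{|A|}.\]
Under a strategy profile $\sigma$, the expected payoff of $p$ is $u_p(\sigma)$, and $\pi^\sigma_{-p}(I)$ is the probability of reaching $I$ when $p$ plays toward it. We write $\norm{\cdot}$ for the Euclidean norm and $x^+$ for the coordinatewise positive part. Intervals are sets of iterations.

\subsection{Counterfactual Regret Minimization (CFR)}

Let $\sigma^t$ be the profile on iteration $t$. The \emph{advantage} of action $a$ at $I$ is the expected gain, given that $I$ is reached, from playing $a$ there in place of $\sigma^t(I)$. The \emph{instantaneous regret} $r^t(I,a)$ is the advantage times $\pi^{\sigma^t}_{-p}(I)$. The vector $r^t(I)$ is orthogonal to $\sigma^t(I)$.

\emph{Regret matching} on a vector $x$ plays in proportion to $x^+$, and plays arbitrarily if $x^+=0$. In either case
\begin{equation}\label{eq:blackwell}
\langle x^+,r^t(I)\rangle=0.
\end{equation}
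Fix weights $w_t\in(0,1]$ and let $w(U)=\sum_{t\in U}w_t$. Ordinary CFR has $w_t=1$, and Linear CFR \citep{lcfr} has $w_t=t/T$. In both cases $w([1,T])\ge T/2$. The \emph{total regret} is
\[R_p^T=\max_{\sigma_p'}\sum_{t=1}^Tw_t\big(u_p(\sigma_p',\sigma^t_{-p})-u_p(\sigma^t)\big).\]
The decomposition of \citet{zinkevich}, with the payoffs of iteration $t$ scaled by $w_t$, gives
\begin{equation}\label{eq:cfr}
R_p^T\le\sum_{I\in\I_p}\Big\lVert\Big(\sum_{t=1}^Tw_tr^t(I)\Big)^+\Big\rVert
\end{equation}
for any sequence of profiles. The weighted average strategies have total exploitability $(R_1^T+R_2^T)/w([1,T])$. Like \citet{brown}, we bound regret and do not count the error of a final network fitted to the average strategy.

\subsection{Deep Counterfactual Regret Minimization}

An \emph{external-sampling traversal} \citep{lanctot} tries every action of $p$ and samples the actions of chance and the opponent. It visits $I$ with probability $\pi^{\sigma^t}_{-p}(I)$, and at most once. A visit yields sampled advantages $\tilde r(I)\in[-\Delta,\Delta]^{A(I)}$. If we set $\tilde r(I)=0$ at unvisited infosets, then $\E\,\tilde r(I)=r^t(I)$.

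On each iteration, Deep CFR runs $K$ traversals and offers the visited pairs $(I,\tilde r(I))$ to a reservoir \citep{vitter}. It fits a network to the reservoir by weighted least squares and applies regret matching to the outputs. The \emph{excess training loss} of a network is its mean squared error on the memory minus the least error achieved by any function. Suppose this is always at most $\eL$, the reservoir never fills, and $w_t=1$. Theorem~1 of \citet{brown} then asserts that, with probability $1-\rho$,
\begin{equation}\label{eq:old}
R_p^T\le\Big(1+\sqrt{\tfrac{2}{\rho K}}\Big)|\I_p|\,G\sqrt T+4T|\I_p|\sqrt{|A|\Delta\eL}.
\end{equation}

\section{Related Work}

Regression CFR \citep{waugh} first combined CFR with function approximation. Its analysis was refined by \citet{morrill} and then by \citet{dorazio}. The latter bound the regret at an infoset by $O\big((TG^2+\Delta\sum_t\delta_t)^{1/2}\big)$, where $\delta_t$ is the $\ell_1$ error in the positive cumulative regrets. Squared error $\epsilon$ in the \emph{average} regrets permits $\delta_t$ of order $t\sqrt\epsilon$, so this bound has floor $\epsilon^{1/4}$. The proof of \eqref{eq:old} starts from a bound of the same kind. It reaches $\sqrt\epsilon$ by defining an error as a Euclidean norm and later bounding it as if it were a squared norm. That proof has since been reused \citep{cfrmix}.

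Other neural forms of CFR remove the average-strategy network \citep{sdcfr}, bootstrap from the previous network \citep{dncfr,xu}, or learn substitute values in place of regrets \citep{liu}. A related storage question arises in reinforcement learning. \textsc{Politex} \citep{politex} keeps one value estimate per iteration, so that errors enter additively but storage grows without bound. \citet{lazic} replace the collection with one network trained by replay. We know of no earlier result that determines the error floor as a function of the number of networks.

Several of our tools come from elsewhere. Splitting a prefix into nested blocks is standard in data structures \citep{bentley} and in private counting \citep{dwork}. Doubly exponential schedules appear in learning with few switches or batches \citep{cesa,perchet}. Overweighting recent feedback is the idea behind optimistic online learning \citep{rakhlin}, although there it serves to exploit predictable losses. Our treatment of reservoirs follows the martingale approach of \citet{beneliezer}. Using reach probabilities to sharpen CFR bounds is also established practice \citep{lanctot,warm}.

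\section{Description of the Layered Deep Counterfactual Regret Minimization Algorithm}

We describe the algorithm for one player $p$. The opponent's strategies may be chosen adaptively. In self-play both players run it simultaneously.

\paragraph{Samples.}
We will add up networks trained at different times, so they need a common scale. We obtain one by keeping the distribution of infosets fixed and moving the opponent's reach into the label. A \emph{sampler of width $C$} has a fixed distribution $\nu$ on $\I_p$. Given $\sigma^t$, it returns $I\sim\nu$ and a label $y\in[-\Delta,\Delta]^{A(I)}$ such that
\[r^t(I)=C\nu(I)g^t(I),\qquad\text{where }g^t(I)=\E[y\mid I].\]
The labels thus have the same range as in Deep CFR. We write $\norm f_\nu^2=\sum_I\nu(I)\norm{f(I)}^2$.

Every game has a sampler of width $|\I_p|$: draw $I$ uniformly, run an external-sampling traversal, and return $y=\tilde r(I)$. The width can be far smaller. In limit poker, deal the cards and draw uniformly a betting sequence at which $p$ acts. This selects a node $h$. Run external sampling from $h$, and multiply the advantages at $h$ by the probabilities of the opponent's actions leading to $h$. Now $C$ is the number of betting sequences at which $p$ acts. In heads-up limit Texas hold'em this is below $10^4$, while the game has over $10^{14}$ infosets.

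\paragraph{Layers.}
The parameters are the number of layers $k$ and a power of two $q\ge1$. Let $b_0$ be the least power of two that is at least $T$, and set
\[b_j=\max\{1,\ b_0\,4^{-j}q^{1-2^j}\}\quad(1\le j<k),\qquad b_k=1,\qquad\lambda_j=2-2^{1-j}\quad(1\le j\le k).\]
Each $b_j$ divides $b_{j-1}$. The \emph{level-$j$ blocks} are the intervals $(ib_j,(i+1)b_j]$. After $t<T$ iterations, layer $j$ is responsible for the window
\[W_j(t)=\big(b_{j-1}\lfloor t/b_{j-1}\rfloor,\ b_j\lfloor t/b_j\rfloor\big].\]
This consists of the completed level-$j$ blocks within the current level-$(j-1)$ block. The $k$ windows partition $[1,t]$. Layer $j$ holds a network $V_j$, whose target on a nonempty window $W$ is the mean label
\[g_W=\frac1{w(W)}\sum_{t\in W}w_tg^t.\]
If the window is empty, $V_j=0$. Algorithm~\ref{alg} gives the full procedure. Like Deep CFR, it trains one network per iteration.

\begin{algorithm}[ht]
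\caption{Layered Deep CFR for player $p$}\label{alg}
\begin{algorithmic}
\State Set $V_1,\dots,V_k$ to zero. Give each layer a memory $\mathcal M_j$ with $M$ slots.
\For{$t=1$ to $T$}
\State Let $\sigma_p^t(I)$ be regret matching on $\sum_{j=1}^k\lambda_j\,w(W_j(t-1))\,V_j(I)$. If $t=T$, stop.
\For{each layer $j$ and each slot of $\mathcal M_j$, independently}
\State $s\gets b_{j-1}\lfloor(t-1)/b_{j-1}\rfloor$
\State With probability $w_t/w((s,t])$, overwrite the slot with a fresh sample $(I,y)$ for $\sigma^t$.
\EndFor
\State Let $j\ge1$ be the least index such that $b_j$ divides $t$.
\State Train $V_j$ on the loss $\frac1M\sum_{(I,y)\in\mathcal M_j}\norm{V_j(I)-y}^2$. Set $V_i\gets0$ for all $i>j$.
\EndFor
\end{algorithmic}
\end{algorithm}

Taking every $\lambda_j=1$ would give the natural estimate of the cumulative regret. The next lemma explains why we let the multipliers increase. Let $\Phi(x)=\frac12\norm{x^+}_\nu^2$, and define the difference quotient
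\[F_\lambda(x,y)=\frac{\Phi(x+\lambda y)-\Phi(x)}\lambda.\]

\begin{lemma}\label{lem:key}
For all $x,y,e$ and all $0<\lambda<\lambda'$,
\[F_\lambda(x,y)\le F_{\lambda'}(x+e,y)+\frac{\norm e_\nu^2}{2(\lambda'-\lambda)}.\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. Here $x$ stands for past regret, $e$ for the error in its estimate, and $y$ for the regret of the next block. Without the increase from $\lambda$ to $\lambda'$, the error could cost $\norm e_\nu\norm y_\nu$. With it, the cost is quadratic in $e$ and does not depend on $y$.

Theorem~\ref{thm:main} is our main result. It holds on every run, however the errors arise.

\begin{theorem}\label{thm:main}
Run Layered Deep CFR for $T\ge4$ iterations with a sampler of width $C$ and any weights $w_t\in(0,1]$. Suppose that every trained network $V$, with window $W$, satisfies
\begin{equation}\label{eq:acc}
\norm{V-g_W}_\nu^2\le\epsilon.
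\end{equation}
\begin{enumerate}
\item[(a)] If $k=\lceil\log_2\log_2T\rceil$ and $q=2$, then
\[R_p^T\le2CG\sqrt T+17\,CT\sqrt\epsilon.\]
\item[(b)] If $k\ge1$ is arbitrary, $0<\epsilon\le G^2$, and $q$ is the least power of two with $q\ge(G/\sqrt\epsilon)^{2^{1-k}}$, then
\[R_p^T\le2CG\sqrt T+17\,CT\,G^{2^{-k}}\epsilon^{1/2-2^{-k-1}}.\]
\end{enumerate}
\end{theorem}

Part (a) needs no knowledge of $\epsilon$. The left side of \eqref{eq:acc} is the excess loss on fresh samples from the window. The next corollary derives it from the loss on a finite memory, even though later samples depend on what the memory held earlier.

\begin{corollary}\label{cor:memory}
Let $\F$ be a finite class of functions with $\norm{f(I)}\le G$ for all $I$. Suppose that training always returns a member of $\F$ whose loss on the memory is within $\epsilon_{\rm opt}$ of the best in $\F$. Suppose also that $\min_{f\in\F}\norm{f-g_W}_\nu^2\le\epsilon_{\rm app}$ for every window trained on. Then, with probability at least $1-\rho$, condition \eqref{eq:acc} holds throughout with
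\[\epsilon=3\epsilon_{\rm app}+2\epsilon_{\rm opt}+\frac{448\,G^2\ln(2T|\F|^2/\rho)}M.\]
\end{corollary}

For networks described by $d$ bits, with uniform or linear weights, part (a) therefore gives average regret
\[O\bigg(C\bigg[\frac G{\sqrt T}+\sqrt{\epsilon_{\rm app}+\epsilon_{\rm opt}}+G\sqrt{\frac{d+\ln(T/\rho)}M}\bigg]\bigg).\]
Taking $\F$ to be a class of tables gives a guarantee of the form \eqref{eq:old} under the training-loss assumption of \citet{brown}.

\begin{corollary}\label{cor:train}
Use the parameters of part (a). Suppose every network has excess training loss at most $\eL$. Before use, clip its outputs to $[-\Delta,\Delta]$ and round them to multiples of $\Delta/M$. If $M$ is sufficiently large, then with probability at least $1-\rho$,
\[R_p^T\le3CG\sqrt T+25\,CT\sqrt{\eL}.\]
\end{corollary}

The theorem is proved in Appendix~\ref{app:main} and the corollaries in Appendix~\ref{app:memory}.

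One can also keep the advantage networks of Deep CFR. For both samplers above, $g_W=m\bar a$, where $\bar a(I)$ is the reach-weighted mean advantage on $W$ and $m(I)\in[0,1]$ is the weighted mean of $\pi^{\sigma^t}_{-p}(I)/(C\nu(I))$. Let $\hat a$ be bounded by $G$ and estimate $\bar a$ with mean squared error $\epsilon_a$ under the external-sampling distribution, which is proportional to $\nu m$. Let $\hat m$ be a scalar estimate of $m$. Since $\hat m\hat a-m\bar a=(\hat m-m)\hat a+m(\hat a-\bar a)$, the product $\hat m\hat a$ satisfies \eqref{eq:acc} with $\epsilon=2G^2\norm{\hat m-m}_\nu^2+2\epsilon_a$.

\section{Optimality of the Bound}

Could other block lengths, other multipliers, or a replacement for regret matching make better use of $k$ networks? Define a \emph{$k$-layer rule} by any block lengths with $b_0\ge T$, $b_j\mid b_{j-1}$ and $b_k=1$, together with any function from the iteration number and the $k$ current networks to a strategy. Windows and refitting times are determined by the block lengths as before. The rule may depend on $T$ and $\epsilon$.

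\begin{theorem}\label{thm:lower}
Consider matching pennies with payoffs $\pm1$, width $C=1$ and weights $w_t=1$. For all $k,T\ge1$, all $\epsilon\in(0,1]$ and every $k$-layer rule, there are opponent strategies and networks satisfying \eqref{eq:acc} for which
\[R_p^T\ge2^{-29}\,T\,\epsilon^{1/2-2^{-k-1}}.\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The constants in Theorems~\ref{thm:main} and~\ref{thm:lower} do not depend on $k$. It follows that no number of layers gives a floor of smaller order than $\sqrt\epsilon$. Moreover, $\log_2\log_2(1/\epsilon)\pm O(1)$ layers are necessary and sufficient to reach that order.

\section{Results for the Original Algorithm}

Theorem~\ref{thm:lower} uses an adversarial opponent. For Deep CFR itself, the exponent $1/4$ already occurs in self-play. We take the zero-initialized networks to play uniformly on the first iteration.

\begin{theorem}\label{thm:rps}
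Let $\epsilon,\rho\in(0,1)$ and $K\ge800\,\epsilon^{-1}\ln(13/\rho)$. Run Deep CFR on rock-paper-scissors with $w_t=1$, unlimited memory, and either alternating or simultaneous updates. The networks of both players can be chosen with excess training loss always at most $\epsilon$ so that the following holds with probability at least $1-\rho$. For every $T\ge200/\epsilon$, each player's average regret and exploitability are at least $\epsilon^{1/4}/2400$.
\end{theorem}

For small $\epsilon$ and large $T$, this contradicts \eqref{eq:old} and Corollary~1 of \citet{brown}, and no change of constants repairs them.

The next theorem gives a correct bound for the original algorithm. It covers full reservoirs and linear weighting, the two cases that \citet{brown} leave open. Let $L$ be the largest number of samples that one traversal can produce, and let
\[\mu(I)=\max_\sigma\pi^\sigma_{-p}(I),\qquad C_*=\sum_{I\in\I_p}\mu(I)\le|\I_p|.\]

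\begin{theorem}\label{thm:orig}
Run Deep CFR with a reservoir of any capacity $M\ge1$ and any weights $w_t\in(0,1]$. If the excess training loss of player $p$ is always at most $\eL$, then
\[\E[R_p^T]\le C_*G\sqrt T+2G\sqrt{C_*|\I_p|\Big(\frac TK+\frac{6LT^2}M\Big)}+C_*T\sqrt G\,\eL^{1/4}.\]
\end{theorem}

Thus a full reservoir adds $O(M^{-1/2})$ to the average regret, however long the run. Treating its sampling noise as approximation error would give only $O(M^{-1/4})$. The two theorems are proved in Appendices~\ref{app:rps} and~\ref{app:orig}.

\section{Conclusions}

We have determined how the error floor of CFR with layered function approximation depends on the number of networks. One network gives $\epsilon^{1/4}$, and each further network halves the distance of the exponent from $1/2$. A doubly logarithmic number attains the square-root dependence that had been attributed to Deep CFR, and does so with bounded memory.

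These are worst-case results, and we report no experiments. The errors of trained networks may be more benign than those in our lower bounds. It remains open whether Theorem~\ref{thm:lower} extends to overlapping or adaptively chosen windows, and whether self-play permits a better exponent when $k\ge2$.

\appendix
\section{Proofs of Theorems}

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

The function $\Phi$ is convex, and its gradient $x^+$ is $1$-Lipschitz. Hence
\begin{equation}\label{eq:smooth}
\Phi(x+e)\le\Phi(x)+\langle x^+,e\rangle_\nu+\tfrac12\norm e_\nu^2.
\end{equation}
Let $\theta=\lambda/\lambda'$ and $z=x-\frac\theta{1-\theta}e$. Then $x+\lambda y=\theta(x+e+\lambda'y)+(1-\theta)z$. By convexity,
\[\lambda F_\lambda(x,y)\le\lambda F_{\lambda'}(x+e,y)+\big[\theta\Phi(x+e)+(1-\theta)\Phi(z)-\Phi(x)\big].\]
Apply \eqref{eq:smooth} to $\Phi(x+e)$ and to $\Phi(z)$. The linear terms cancel, so the bracket is at most
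\[\frac12\Big(\theta+\frac{\theta^2}{1-\theta}\Big)\norm e_\nu^2=\frac{\lambda\norm e_\nu^2}{2(\lambda'-\lambda)}.\]
Dividing by $\lambda$ proves the lemma.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $Y_U=\sum_{t\in U}w_tg^t$ and $Y=Y_{[1,T]}$. By \eqref{eq:cfr} and Cauchy--Schwarz,
\begin{equation}\label{eq:reduce}
R_p^T\le C\sum_I\nu(I)\norm{Y^+(I)}\le C\norm{Y^+}_\nu.
\end{equation}

\paragraph{Passing from one level to the next.}
Cut all blocks off at $T$. While a level-$j$ block $B$ is being played, the windows $W_1,\dots,W_j$ and their networks do not change. Using these values, define
\[X_B=\sum_{i=1}^j\lambda_iw(W_i)V_i,\qquad e_B=w(W_j)V_j-Y_{W_j}.\]
For the level-$0$ block, $X_B=0$. Choose any $\lambda_{k+1}>\lambda_k$, for use only in the analysis. With sums over the level-$j$ blocks, let
\[S_j=\sum_BF_{\lambda_{j+1}}(X_B,Y_B)\quad(0\le j\le k),\qquad E_j=\sum_B\norm{e_B}_\nu^2\quad(1\le j\le k).\]

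Let $P$ be a level-$(j-1)$ block. During a level-$j$ block $B\subseteq P$, the window $W_j$ is the part of $P$ that precedes $B$. So $X_B-\lambda_je_B=X_P+\lambda_jY_{W_j}$, and the following sum telescopes:
\[\sum_{B\subseteq P}F_{\lambda_j}(X_B-\lambda_je_B,\,Y_B)=F_{\lambda_j}(X_P,Y_P).\]
Apply Lemma~\ref{lem:key} to each term on the left with $e=\lambda_je_B$, and sum over $P$. This gives
\[S_{j-1}\le S_j+\frac{\lambda_j^2E_j}{2(\lambda_{j+1}-\lambda_j)}.\]
Since $\lambda_1=1$, we have $S_0=\frac12\norm{Y^+}_\nu^2$. A level-$k$ block is a single iteration $t$, on which the algorithm applies regret matching to $X_{\{t\}}$. By \eqref{eq:blackwell} and \eqref{eq:smooth}, $S_k\le\frac12\lambda_{k+1}TG^2$. Therefore
\begin{equation}\label{eq:chain}
\norm{Y^+}_\nu^2\le\lambda_{k+1}TG^2+\sum_{j=1}^k\frac{\lambda_j^2E_j}{\lambda_{j+1}-\lambda_j}.
\end{equation}

\paragraph{Summing the errors.}
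Let $\beta_j=b_04^{-j}q^{1-2^j}$. A window of layer $j$ has length at most $b_{j-1}-1\le\beta_{j-1}$, so $\norm{e_B}_\nu^2\le\beta_{j-1}^2\epsilon$. The first level-$j$ block has $e_B=0$, and there are at most $T/b_j$ others. For $j<k$, we have $b_j\ge\beta_j$ and $b_0\le2T$, so
\[E_j\le T\epsilon\,\beta_{j-1}^2/\beta_j=16\cdot4^{-j}qb_0T\epsilon\le32\cdot4^{-j}qT^2\epsilon.\]
For these $j$ we also have $\lambda_j^2/(\lambda_{j+1}-\lambda_j)\le4\cdot2^j$. Together they contribute at most $128qT^2\epsilon$ to \eqref{eq:chain}.

For the last layer, $E_k\le T\beta_{k-1}^2\epsilon$. Write $\lambda_{k+1}=(1+\theta)\lambda_k$. The two remaining terms of \eqref{eq:chain} sum to at most $2T\big((1+\theta)G^2+\beta_{k-1}^2\epsilon/\theta\big)$. Taking the infimum over $\theta>0$, and using $\beta_{k-1}\le2Tq^{1-2^{k-1}}$, we obtain
\begin{equation}\label{eq:final}
\norm{Y^+}_\nu^2\le2TG^2+8T^2G\sqrt\epsilon\,q^{1-2^{k-1}}+128qT^2\epsilon.
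\end{equation}

In case (a), $q=2$ and $q^{2^{k-1}}\ge\sqrt T$. The middle term is at most $16T^{3/2}G\sqrt\epsilon\le2TG^2+32T^2\epsilon$. So \eqref{eq:final} is at most $4TG^2+288T^2\epsilon$.

In case (b), $q^{2^{k-1}}\ge G/\sqrt\epsilon$. The middle term is at most $8qT^2\epsilon$. So \eqref{eq:final} is at most $2TG^2+272T^2\epsilon\,(G/\sqrt\epsilon)^{2^{1-k}}$.

In each case, taking square roots and applying \eqref{eq:reduce} completes the proof.\qed

\subsection{Proofs of Corollaries \ref{cor:memory} and \ref{cor:train}}\label{app:memory}

We use the following form of the inequality of \citet{freedman}. Consider martingale differences bounded in absolute value by $b$. The probability that their sum exceeds $\sqrt{2\ell\bar v}+\frac23b\ell$ while their conditional variances sum to at most $\bar v$ is at most $e^{-\ell}$.

\begin{proof}[Proof of Corollary \ref{cor:memory}]
Let $\ell=\ln(2T|\F|^2/\rho)$. Fix one training step, with window $W$, and a pair $f,f'\in\F$. Define
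\[\phi(I,y)=\norm{f'(I)-y}^2-\norm{f(I)-y}^2,\qquad\psi(I)=4G\norm{f(I)-f'(I)}.\]
Then $|\phi|\le\psi\le c:=8G^2$. Let $v=\E_\nu\psi^2=16G^2\norm{f-f'}_\nu^2$.

Let $\phi_{t,i}$ and $\psi_{t,i}$ be the values on slot $i$ after iteration $t\in W$, taken to be zero before $W$ begins. Let $\omega_t=w(W\cap[1,t])$ and $\omega=w(W)$. Let $\bar\phi_t$ be the mean of $\phi$ on a fresh sample for $\sigma^t$. Reveal $\sigma^t$ and then the slots one at a time. The variables
\[D_{t,i}=\frac{\omega_t\phi_{t,i}-\omega_{t-1}\phi_{t-1,i}-w_t\bar\phi_t}{M\omega}=\frac{\omega_t}{M\omega}\big(\phi_{t,i}-\E[\phi_{t,i}\mid\text{past}]\big)\]
are martingale differences bounded by $2c/M$. Write $\hat{\mathcal L}$ for the loss on the memory at the end of $W$, and $\mathcal E(f)=\norm{f-g_W}_\nu^2$. Because $\nu$ is the same on every iteration,
\[\sum_{t,i}D_{t,i}=\hat{\mathcal L}(f')-\hat{\mathcal L}(f)+\mathcal E(f)-\mathcal E(f').\]

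A slot changes with probability $w_t/\omega_t$, so the conditional variance of $\phi_{t,i}$ is at most $2(w_t/\omega_t)(v+\psi_{t-1,i}^2)$. The conditional variances of the $D_{t,i}$ therefore sum to at most $2(v+U)/M$, where
\[U=\sum_{t\in W}\frac{w_t}\omega\cdot\frac1M\sum_{i=1}^M\psi_{t-1,i}^2.\]
Condition on all the overwrite coins. Each fresh infoset still has law $\nu$ given the past. So at any fixed time in $W$, the $M$ stored infosets are independent with law $\nu$. Jensen's inequality over $t$, together with $e^x\le1+2x$ on $[0,1]$, gives $\E e^{MU/c^2}\le e^{2Mv/c^2}$. Hence $U\le2v+c^2\ell/M$ except with probability $e^{-\ell}$.

Freedman's inequality now shows that, except with probability $2e^{-\ell}$,
\[\sum_{t,i}D_{t,i}\le\sqrt{\frac{12v\ell}M}+\frac{4c\ell}M\le\frac14\norm{f-f'}_\nu^2+\frac{224G^2\ell}M.\]
Since $\norm{f-f'}_\nu^2\le2\mathcal E(f)+2\mathcal E(f')$, this implies
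\[\mathcal E(f)\le3\mathcal E(f')+2\big(\hat{\mathcal L}(f)-\hat{\mathcal L}(f')\big)+448G^2\ell/M.\]
Take a union bound over all pairs and the fewer than $T$ training steps. Then let $f$ be the trained network and $f'$ a minimizer of $\mathcal E$ in $\F$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:train}]
Let $\F$ consist of all tables whose entries are multiples of $\Delta/M$ in $[-\Delta,\Delta]$. Then $\ln|\F|\le|\I_p||A|\ln(2M+1)$ and $\epsilon_{\rm app}\le G^2/M^2$. Clipping does not increase the training loss, and rounding increases it by at most $4G^2/M$. So $\epsilon_{\rm opt}\le\eL+4G^2/M$. For large $M$, Corollary~\ref{cor:memory} gives \eqref{eq:acc} with $\epsilon\le2\eL+G^2/(289T)$. Now apply Theorem~\ref{thm:main}(a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $\eta=\sqrt\epsilon$. Represent the strategies of $p$ and the opponent by their means $x_t,y_t\in[-1,1]$. Then
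\[r^t=y_t\,(1-x_t,\,-1-x_t).\]
We say that the opponent \emph{idles} when $y_t=0$ and all networks being fitted are exact. Idling adds no regret.

Call level $j$ \emph{$\alpha$-hard} if the following holds for every level-$j$ block $B$ and all fixed outputs of layers $1,\dots,j$ on $B$. There is a finitely supported distribution over the opponent's strategies and the outputs of the deeper layers during $B$, always satisfying \eqref{eq:acc} for those layers, under which $S=\sum_{t\in B}r^t$ obeys
\[\E S=0,\qquad\norm S\le\alpha b_j\ \text{ always},\qquad\E\norm S\ge\alpha b_j/4.\]
The deeper windows lie inside $B$, so this property involves no play outside $B$.

Two cases are immediate. Note that $\norm{\sum_{t\in B}(1-x_t,-1-x_t)}$ lies between $\sqrt2\,b_j$ and $2b_j$. Level $k$ is $2$-hard, by taking $y_t$ to be a fair sign. Every level is $\eta$-hard, by taking $y_t=s\eta/2$ throughout $B$ for one fair sign $s$ and setting all deeper outputs to zero. In both cases the $x_t$ do not depend on the sign.

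\begin{lemma}\label{lem:hard}
If level $j\ge1$ is $\alpha$-hard with $\alpha\ge\eta$, then level $j-1$ is $\alpha'$-hard for some $\alpha'\ge\max\{\eta,\,2^{-12}\sqrt{\alpha\eta}\}$.
\end{lemma}

\begin{proof}
Every level is $\eta$-hard, so it suffices to achieve $\alpha'\ge2^{-12}\sqrt{\alpha\eta}$. A level-$(j-1)$ block has $N=b_{j-1}/b_j$ sub-blocks. Let
\[d=\lceil\eta N/(2\alpha)\rceil,\qquad n=\lfloor N/(2d)\rfloor.\]

First suppose $n<2048$, so that $N<4096d$. If $d=1$, idle until the last sub-block and use its hard distribution. This gives $\alpha'=\alpha/N\ge2^{-12}\sqrt{\alpha\eta}$. If $d\ge2$, then $d\le\eta N/\alpha$. Hence $\alpha<4096\eta$, and $\alpha'=\eta$ suffices.

Now suppose $n\ge2048$. Idle until the last $nd\le N/2$ sub-blocks, and divide these into $n$ groups of $d$. Let $Y$ be the regret accumulated in the block before a group starts. On each sub-block of that group, let layer $j$ output $Y/|W|$, where $W$ is its current window. This ignores at most $d-1$ sub-blocks, each of which will have total regret of norm at most $\alpha b_j$. The error is therefore at most
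\[\frac{(d-1)\alpha b_j}{Nb_j/2}\le\eta.\]

Given $Y$, the outputs of layers $1,\dots,j$ are now fixed on each sub-block of the group. Each sub-block thus has a hard distribution, and we may couple these distributions as we like. Let $S_1,\dots,S_d$ be their totals, and let $h=d\alpha b_j$. One of the two coordinates, say $a$, satisfies $\sum_i\E|S_i(a)|\ge h/8$.

Order the outcomes of sub-block $i$ by $S_i(a)$, and split its distribution into lower and upper halves, dividing an atom if necessary. Draw one fair sign $s$. Use the upper half in every sub-block if $s=1$, and the lower half otherwise. This preserves each marginal distribution. If $m_i$ is a median of $S_i(a)$, then
\[\E[sS_i(a)]=\E|S_i(a)-m_i|\ge\tfrac12\E|S_i(a)|,\]
because $\E S_i(a)=0$ implies $|m_i|\le\E|S_i(a)-m_i|$. So, given the earlier groups, the group total $\xi=\sum_iS_i$ satisfies
\[\E\xi=0,\qquad\norm\xi\le h,\qquad\E\norm\xi^2\ge h^2/256.\]

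Let $H=h\sqrt{n/512}\ge2h$. Run the groups in turn, and idle from the first group boundary at which $\norm Y\ge H/2$. The block total $S$ is a stopped martingale, with $\E S=0$ and $\norm S\le H/2+h\le H$. If $\norm S<H/2$, all $n$ groups were run. By orthogonality of the increments,
\[H^2\ge\E\norm S^2\ge\frac{nh^2}{256}\Pr(\norm S<H/2)=2H^2\Pr(\norm S<H/2).\]
Hence $\E\norm S\ge H/4$, and level $j-1$ is $\alpha'$-hard with $\alpha'=H/(Nb_j)$. Finally, $n\ge N/(4d)$ gives
\[\alpha'^2=\frac{d^2\alpha^2n}{512N^2}\ge\frac{d\alpha^2}{2048N}\ge\frac{\alpha\eta}{4096}.\qedhere\]
\end{proof}

Suppose first that $T=b_0$. By induction downward from level $k$, level $j$ is $\alpha_j$-hard for some $\alpha_j\ge\max\{\eta,\,2^{-24}\eta^{1-2^{j-k}}\}$. At level $0$, the condition $\E S=0$ gives $\E\norm{S^+}_1=\frac12\E\norm S_1\ge\alpha_0T/8$. Some outcome therefore has
\[R_p^T=\max_aS(a)\ge\alpha_0T/16\ge2^{-28}\,T\eta^{1-2^{-k}}.\]
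If $T<b_0$, discard the layers with $b_j>T$, whose windows are always empty, and renumber the rest. Reducing $k$ only strengthens the bound. Apply the argument with $b_0$ replaced by $b_1\lfloor T/b_1\rfloor\ge T/2$, and idle afterward.\qed

\subsection{Proof of Theorem \ref{thm:rps}}\label{app:rps}

The networks will simply be slightly out of date. Let $m=\lceil\sqrt{75/\epsilon}\,\rceil\le10/\sqrt\epsilon$. Let $Q$ be the payoff matrix, so that $(Qx)_a=x_{a-1}-x_{a+1}$ with indices modulo $3$. Both players will use the same strategy $x_t$. Each then has regret vector $R_t=\sum_{s\le t}Qx_s$, and each has average regret and exploitability $\max_aR_t(a)/t$. The coordinates of $R_t$ sum to zero. So at most two are positive, and $\norm{R_t}_\infty\le\norm{R_t^+}_1$.

\paragraph{The strategies.}
Let $x_t$ be uniform for $t<m^2$, and let $x_{m^2}$ be rock. For each $i\ge0$, divide the \emph{phase} $(2^im^2,2^{i+1}m^2]$ into $m$ equal \emph{batches}. On a batch $(\tau,\tau']$, let $x_t=R_\tau^+/\norm{R_\tau^+}_1$. All vectors $u,v$ satisfy
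\[\norm{v^+}^2\ge\norm{u^+}^2+2\langle u^+,v-u\rangle+\norm{v^+-u^+}^2.\]
By \eqref{eq:blackwell}, it follows that for $t\in(\tau,\tau']$,
\begin{equation}\label{eq:grow}
\norm{R_t^+}^2\ge\norm{R_\tau^+}^2+\norm{R_t^+-R_\tau^+}^2.
\end{equation}
Since $R_{m^2}^+\ne0$, the strategies are well defined.

\paragraph{The regret is large.}
Fix a phase $(T_0,2T_0]$. Let $P_0,\dots,P_m$ be the values of $R^+$ at its batch boundaries, and let $E=\norm{P_m}$. By \eqref{eq:grow} and Cauchy--Schwarz, the path length $\sum_i\norm{P_{i+1}-P_i}_1$ is at most $\sqrt{3m}\,E$.

Group the batches into consecutive \emph{runs}. A run that starts at $P_i$, with $s=\norm{P_i}_1$, ends when its path length $v$ first exceeds $s/8$ or when the phase ends. Every strategy used in the run is within $1/4$ in $\ell_1$ of the first one, $x$. Since $x$ has a zero coordinate, $\norm{Qx}_\infty\ge1/2$. So if the run lasts $\ell$ iterations, some coordinate of $R$ moves by at least $\ell/4$. On the other hand, $\norm R_\infty$ is at most $s$ at the start and at most $s+v$ at the end. Hence $\ell\le8s+4v$.

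Every run but the last has $s<8v$, and the last has $s\le\sqrt2E$. Summing over the runs,
\[T_0\le68\sqrt{3m}\,E+8\sqrt2\,E\le130\sqrt m\,E.\]
For $T\ge2m^2$, the last completed phase has $T_0>T/4$. By \eqref{eq:grow},
\[\max_aR_T(a)\ge\frac E{\sqrt2}\ge\frac T{520\sqrt{2m}}\ge\frac{T\epsilon^{1/4}}{2400}.\]

\paragraph{The loss is small.}
Let the network trained on iteration $t$ output $V^t=x_{t+1}/m$ if $t<m^2$. Otherwise let it output $V^t=R_\tau/t$, where $\tau\le t$ is the latest batch boundary. Regret matching on $V^t$ gives $x_{t+1}$, and $\norm{V^t-R_t/t}_\infty\le1/m$.

Under simultaneous updates, the samples of iteration $s$ have mean $Qx_s$. Under alternation, the second player faces $x_{s+1}$ instead. This changes the mean only when $x_{s+1}\ne x_s$, and then by at most $3$ per coordinate. Such an $s$ is either $m^2-1$ or a multiple of $m$ that is at least $m^2$. There are at most $t/m$ of them up to time $t$.

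The samples are independent and have entries in $[-2,2]$. By Hoeffding's inequality, the probability that any coordinate of either player's memory mean ever deviates from its expectation by more than $1/m$ is at most
\[12\sum_{t\ge1}e^{-Kt/(8m^2)}\le\rho.\]
Outside this event, $V^t$ is within $5/m$ of the memory mean in each coordinate. The excess training loss is the squared distance to that mean, so it is at most $75/m^2\le\epsilon$. If a prescribed output ever would violate the loss bound, use exact fits from then on. The loss bound then holds on every run, and the regret bound holds with probability at least $1-\rho$.\qed

\subsection{Proof of Theorem \ref{thm:orig}}\label{app:orig}

A reservoir stores the first $M$ items. It accepts item $n>M$ with probability $M/n$, in place of a uniformly chosen stored item. Let $\gamma_n=\max\{1,n/M\}$.

\begin{lemma}\label{lem:res}
Offer vectors $x_1,\dots,x_N$ to a reservoir, where $N\le\bar N$. Suppose that whether an $n$th offer is made, and its value, are determined before the reservoir's random choices for it. Let $\hat S_n$ be $\gamma_n$ times the sum of the stored vectors. Then $\hat S_n-\sum_{i\le n}x_i$, stopped at $N$, is a martingale, and
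\[\E\Big\lVert\hat S_N-\sum_{i\le N}x_i\Big\rVert^2\le\frac{6\bar N}M\,\E\sum_{i\le N}\norm{x_i}^2.\]
\end{lemma}

\begin{proof}
The difference is zero for $n\le M$. For $n>M$, each stored item survives with probability $1-1/n$. Hence the conditional mean of $\hat S_n$ is $\hat S_{n-1}+x_n$.

Define $\hat Q_n$ in the same way from the scalars $\norm{x_i}^2$. By what we just showed, $\E\hat Q_{\min(n,N)}\le\E\sum_{i\le N}\norm{x_i}^2$. For $n>M$, the conditional variance of $\hat S_n$ is at most
\[\frac{n^2}{M^2}\cdot\frac Mn\cdot2\Big(\norm{x_n}^2+\frac{\hat Q_{n-1}}{n-1}\Big)\le\frac{2\bar N}M\norm{x_n}^2+\frac4M\hat Q_{n-1}.\]
Sum over $n\le N$ and take expectations.
\end{proof}

Ignore infosets with $\mu(I)=0$. Suppose $n$ samples have been offered by the end of iteration $t$. Let $\hat R_t(I)$ be $\gamma_n/K$ times the weighted sum of the stored labels at $I$. Let $\hat n_t(I)$ be $\gamma_n/K$ times their total weight. The martingale property gives $\E\sum_I\hat n_t(I)\le C_*t$.

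The difference $Z_t(I)=\hat R_t(I)-\sum_{s\le t}w_sr^s(I)$ is a martingale made up of traversal noise and reservoir noise. These increments are mutually orthogonal. The traversal noise has total variance at most $\mu(I)G^2T/K$. For the reservoir noise, apply Lemma~\ref{lem:res} with $\bar N=KLT$, assigning the vector $w_s\tilde r/K$ to samples at $I$ and zero to all others. This gives
\[\E\norm{Z_T(I)}^2\le\mu(I)G^2\kappa,\qquad\text{where }\kappa=\frac TK+\frac{6LT^2}M.\]

Let $V^t$ be the network trained on iteration $t$, and let $\delta_t(I)=\norm{\hat R_t(I)-\hat n_t(I)V^t(I)}$. The excess training loss is the $\hat n_t$-weighted mean of $\norm{V^t-\hat R_t/\hat n_t}^2$. By Cauchy--Schwarz, $\sum_I\delta_t(I)\le\sqrt{\eL}\sum_I\hat n_t(I)$. Also, \eqref{eq:blackwell} and $\norm{r^t(I)}\le\mu(I)G$ give
\[\langle\hat R_{t-1}^+(I),r^t(I)\rangle\le\mu(I)G\,\delta_{t-1}(I).\]
Apply the Euclidean form of \eqref{eq:smooth} to each increment of $\hat R_t(I)$ and take expectations. The martingale cross terms vanish, leaving
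\[\E\norm{\hat R_T^+(I)}^2\le2\mu(I)G\sum_{t=1}^T\E\,\delta_{t-1}(I)+T\mu(I)^2G^2+\mu(I)G^2\kappa.\]
Dividing by $\mu(I)$ and summing over infosets,
\[\sum_I\frac{\E\norm{\hat R_T^+(I)}^2}{\mu(I)}\le C_*T^2G\sqrt{\eL}+C_*TG^2+|\I_p|G^2\kappa.\]
By \eqref{eq:cfr}, $R_p^T\le\sum_I\norm{\hat R_T^+(I)}+\sum_I\norm{Z_T(I)}$. Bounding each sum with the inequality $\E\sum_Ia_I\le\big(C_*\sum_I\E a_I^2/\mu(I)\big)^{1/2}$ proves the theorem.\qed

\end{document}
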